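# Sharp Guarantees for Martingale Posteriors of Near-Bayes Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A martingale posterior turns a point estimator into a distribution over parameters by repeatedly refitting it on data that it has simulated. Wang and Holmes showed that the result approximates the Bayesian posterior of an unknown task distribution when the estimator is deterministic, online, smooth and stable, and its relative excess risk decays polynomially. We prove a dimension-free Wasserstein bound that drops the first three requirements. At the usual step size, it shows that vanishing relative excess risk, at any rate, is necessary and sufficient. For smooth algorithms with larger steps it gives the exact efficiency threshold. We prove matching lower bounds, and apply the result to exponential families and batch empirical risk minimisation.

## 1 Introduction

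Prior knowledge in machine learning often takes the form of an algorithm that has worked well on related tasks. Such an algorithm returns an estimate, whereas decisions under uncertainty call for a posterior. Wang and Holmes [1] proposed to connect the two through a postulate: the present task $\theta_*$ is drawn from an unknown distribution $\pi$, and the algorithm $\mathcal A$ is nearly optimal on average over $\pi$. For the square loss, this means that

$$
\mathbb E\|\mathcal A(z_{1:n})-\theta_*\|^2\le (1+r)\inf_{\mathcal A'}\mathbb E\|\mathcal A'(z_{1:n})-\theta_*\|^2 \tag{1}
$$

for a small *relative excess risk* $r$. Their main theorem gives conditions under which the martingale posterior (MP) [2] built from $\mathcal A$ is close to the posterior defined by $\pi$.

How much is needed beyond (1)? The theorem in [1] asks for a polynomial rate of decay of $r$ and a second-order expansion of the mean update. It also requires the algorithm to be deterministic and to remember only its latest estimate, which excludes empirical risk minimisation (ERM) in general. Its authors leave open the treatment of algorithms with memory, of randomised algorithms, and of weaker efficiency and stability conditions.

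We address these questions with one bound (Theorem 1), valid for stable approximate martingales.

- It covers randomised algorithms that use the whole dataset, and needs no second-order expansion.
- For step sizes of order $1/j$, the MP recovers the posterior **if and only if** $r\to0$. Inefficiency contributes $O(\sqrt r)$ to the relative squared error, or $O(r)$ for affine mean updates. Both orders are optimal.
- For smooth algorithms with step sizes $j^{-(1+\iota)/2}$, a relative excess risk of $o(j^{-(1-\iota)/2})$ suffices, and $O(j^{-(1-\iota)/2})$ does not. The exponent required in [1] is more than twice as large.
- For smooth algorithms, it is enough to assume (1) at a single sample size.

The main step is to control the accumulated drift of the algorithm through an exact energy identity, which captures cancellation between updates.

We fix notation in §2, state the results in §3 and conclude in §4. Appendix A discusses related work, and Appendix B contains the proofs.

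## 2 Background

**Notations.** The data space $\mathcal Z$ is Polish, and $\Theta$ is a Borel subset of a separable Hilbert space $\mathcal H$. Our arguments apply equally to a semi-norm given by a semi-inner product. We write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$, and $W_2$ for the 2-Wasserstein distance. The symbols $\lesssim$ and $\asymp$ hide constant factors. Sums over $j$ without limits run over $n\le j<N$.

**Bayesian modelling.** Let $\theta_*\sim\pi$ be square integrable, and let $z_1,z_2,\dots$ be i.i.d. from $p_{\theta_*}$ given $\theta_*$. The posterior $\pi_j$ given $z_{1:j}$ has mean $m_j$ and total variance $V_j=\int\|\theta-m_j\|^2\pi_j(d\theta)$. Put

$$
v_j=\mathbb EV_j,\qquad w_j=\|V_j\|_2 .
$$

The non-increasing sequence $v_j$ is both the Bayes risk and the mean squared radius of the posterior. We assume $v_j>0$.

**Martingale posteriors.** A *history* is $D_j=(z_i,u_i)_{i\le j}$, where the $u_i$ are i.i.d. random seeds, independent of the task and data. An algorithm is a sequence of measurable maps $\mathcal A_j$ from histories to $\Theta$. On real data it returns $\theta_j=\mathcal A_j(D_j)$. Its excess risk, assumed finite, is

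$$
x_j^2=\|\theta_j-\theta_*\|_2^2-v_j=\|\theta_j-m_j\|_2^2 .
$$

To form the MP, start from $\hat D_n=D_n$. For $j\ge n$, compute $\hat\theta_j=\mathcal A_j(\hat D_j)$, then append $\hat z_{j+1}\sim p_{\hat\theta_j}$ and a new seed. Let $\hat p_{n,N}$ be the law of $\hat\theta_N$ given $D_n$, where $\hat\theta_\infty$ denotes the $L^2$ limit when it exists. We study

$$
\mathcal W_{n,N}^2=\mathbb E\,W_2^2(\pi_n,\hat p_{n,N}).
$$

We say that the MP *recovers the posterior* if $\hat\theta_\infty$ exists for large $n$ and $\mathcal W_{n,\infty}^2=o(v_n)$.

**The existing guarantee.** Wang and Holmes consider recursions $\theta_{j+1}=\theta_j+\Delta_j(\theta_j,z_{j+1})$ under five assumptions. We take $\iota\in(0,1]$, since larger values give summable steps.

- (W1) $\|\mathbb E_{z\sim p_\theta}\Delta_j(\theta,z)\|^2\le j^{-2(1+\delta)}v_j$ for some $\delta>0$.
- (W2) $\Delta_j$ is $O(j^{-(1+\iota)/2})$-Lipschitz in each argument, and $W_2^2(p_\theta,p_{\theta'})\le C_\Theta\|\theta-\theta'\|^2$. A Hölder variant is discussed in App. B.2.
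- (W3) $x_j^2\le\nu_j\,j^{-(1-\iota+s)}v_j$ for $n\le j\le N$, where $0<s<\min(\delta,\iota)$ and $\nu_j\downarrow0$.
- (W4) The mean update has a second-order expansion, namely Condition S below with $\beta_j=0$.
- (W5) The sequences $x_j$ and $v_j$ satisfy further size, monotonicity and summability conditions.

Up to constants, their conclusion is

$$
\mathcal W_{n,N}^2\lesssim(\nu_n+n^{-s})\,v_n+x_N^2+v_N. \tag{2}
$$

## 3 Martingale Posteriors with General Near-Optimal Algorithms

Informally, the error of the MP has four sources: truncation, inefficiency, failure of the martingale property, and instability. We bound them in §3.1, prove optimality in §3.2 and give examples in §3.3.

### 3.1 Setup and Main Result

**Analysis setup.** For a history $D$ of length $j$, define the update and its mean by

$$
\Delta_j(D,z,u)=\mathcal A_{j+1}(D,z,u)-\mathcal A_j(D),\qquad h_j(D,\theta)=\mathbb E_{z\sim p_\theta,\,u}\,\Delta_j(D,z,u).
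$$

The following conditions are imposed for $n\le j<N$, with non-negative coefficients. The first says that the mean update is small when the data come from a parameter near the current estimate. The coefficient $\eta_j$ acts as a step size.

**Assumption 1 (approximate martingale).** For all $D$ and $\theta$,

$$
\|h_j(D,\theta)\|\le\beta_j+\eta_j\|\theta-\mathcal A_j(D)\|.
$$

The second allows an update to depend on every past observation.

**Assumption 2 (stability).** There are a measurable cost $c:\mathcal Z^2\to[0,\infty]$, a concave non-decreasing $\omega:[0,\infty)\to[0,\infty)$ and a measurable family of couplings $\Gamma_{\theta,\theta'}$ of $p_\theta$ and $p_{\theta'}$ with the following properties.

1. $\int c\,d\Gamma_{\theta,\theta'}\le\omega(\|\theta-\theta'\|^2)$.
2. Let $D,D'$ be fixed histories of length $j$ with the same seeds and the same first $n$ observations. For any $\theta$, and $(z_{j+1},z'_{j+1})\sim\Gamma_{\theta,\mathcal A_j(D')}$,

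$$
\mathbb E\|\Delta_j(D,z_{j+1},u)-\Delta_j(D',z'_{j+1},u)\|^2\le\lambda_j\|\mathcal A_j(D)-\mathcal A_j(D')\|^2+\sum_{i=n+1}^{j+1}\gamma_{j,i}\,\mathbb E\,c(z_i,z_i').
$$

Write $\gamma_j=\sum_i\gamma_{j,i}$ and

$$
B=\sum_j\beta_j,\qquad \kappa=\frac{\omega(v_n)}{v_n}\sum_j\gamma_j,\qquad \chi=\kappa+\sum_j\lambda_j .
$$

Under (W2) with $\iota=1$, for example, $\kappa$ and $\chi$ are $O(1/n)$. The next condition is optional and serves only to sharpen the bound.

**Condition S (smoothness).** There are $\rho\ge0$ and linear operators $H_j(D)$ of norm at most $\eta_j$ such that

$$
\|h_j(D,\theta)-H_j(D)(\theta-\mathcal A_j(D))\|\le\beta_j+\rho\,\eta_j\|\theta-\mathcal A_j(D)\|^2 .
$$

**Main result.**

**Theorem 1** (proof in App. B.1). *Under Assumptions 1 and 2, $\mathcal W_{n,N}\ge x_n-B$ and*

$$
\mathcal W_{n,N}^2\le v_N+\Big[(1+3\sqrt\chi\,e^{\chi})(\mathcal E+3B)+e^{\chi}\sqrt{\kappa v_n}\Big]^2, \tag{3}
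$$

*where $\mathcal E$ may be chosen in any of the following ways.*

*(a) In all cases, $\mathcal E^2=x_N^2+2\sum_j\eta_jx_j(v_j+x_j^2)^{1/2}$.*

*(b) Under Condition S, $\mathcal E^2=x_N^2+2\sum_j\eta_jx_j(5x_j+4\rho w_j)$. If $\rho=0$, one may take $\mathcal E^2=x_N^2+2\sum_j\eta_jx_j^2$.*

*(c) Under Condition S with all $\eta_j\le1/10$, $\mathcal E=\exp(10\sum_j\eta_j)\,\big(x_N+B+4\rho\sum_j\eta_jw_j\big)$.*

*Cases (a) and (b) extend to $N=\infty$, with $x_\infty=v_\infty=0$, if $x_j,v_j\to0$ and $B,\chi,\mathcal E$ are finite. The limit $\hat\theta_\infty$ then exists.*

In case (c), the excess risk enters only at the final sample size. For instance, if $\eta_j\le L/j$, $B=\rho=0$ and $N=Kn$, then $\mathcal E\lesssim K^{10L}x_N$.

The theorem determines how much efficiency is needed. Let $r_n=\sup_{j\ge n}x_j^2/v_j$.

**Corollary 2** (proof in App. B.2). *Let Assumptions 1 and 2 hold with $N=\infty$ for all large $n$. Suppose that $\chi=O(1)$, $\kappa\to0$, $B^2=o(v_n)$ and $\sum_{j\ge n}v_j/j=O(v_n)$.*

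*(i) If $\eta_j=O(1/j)$, the MP recovers the posterior if and only if $x_n^2=o(v_n)$. Whenever $r_n\le1$,*

$$
\mathcal W_{n,\infty}^2\lesssim(\sqrt{r_n}+\kappa)v_n+B^2 .
$$

*(ii) Let Condition S hold with $\eta_j=O(j^{-(1+\iota)/2})$ and $\iota\in(0,1]$. If $x_j^2+\rho^2w_j^2\le\epsilon\,j^{-(1-\iota)/2}v_j$ for all $j\ge n$, then*

$$
\mathcal W_{n,\infty}^2\lesssim(\epsilon+\kappa)v_n+B^2 .
$$

The condition on $\sum v_j/j$ holds whenever $v_j\asymp j^{-a}$ for some $a>0$, so it includes nonparametric rates. In the setting of [1], two of the five assumptions can be deleted.

**Corollary 3** (proof in App. B.2). *Under (W1)–(W3) alone,*

$$
\mathcal W_{n,N}^2\lesssim\big(\sqrt{\nu_nn^{-s}}+n^{-\iota}+n^{-2\delta}\big)v_n+x_N^2+v_N .
$$

This implies (2), because $2\sqrt{\nu_nn^{-s}}\le\nu_n+n^{-s}$ and $s<\min(\delta,\iota)$.

### 3.2 Lower Bounds

A *problem* consists of a model, a prior and an algorithm. Each problem below satisfies Assumptions 1 and 2 with $B=0$, and has $\sum_{j\ge n}v_j/j\lesssim v_n$. The hidden constants in (ii) and (iii) are universal.

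**Theorem 4** (proof in App. B.3).

*(i) For each $\iota\in(0,1)$ there is a problem satisfying (W1), (W2) and Condition S, with $\rho=0$ and $\eta_j=j^{-(1+\iota)/2}$, such that $x_j^2\asymp j^{-(1-\iota)/2}v_j$ and*

$$
\mathcal W_{n,\infty}^2=(2+o(1))\sum_{j\ge n}\eta_jx_j^2\asymp v_n .
$$

*(ii) For each $r\in(0,1]$ and $n\ge1/r$ there is a problem with $\eta_j=3/j$, $\chi\lesssim1$, $\kappa\lesssim1/n$ and $r_n\le r$, for which $\mathcal W_{n,\infty}^2\ge\sqrt r\,v_n/5$.*

*(iii) For each $r>0$, $\sigma\in(0,1]$ and $n\ge2/\sigma^2$ there is a problem satisfying Condition S, with $\rho=0$, $\eta_j=1/j$, $\chi\lesssim\sigma^2$ and $r_n\le r$, for which $\mathcal W_{n,\infty}^2\ge\sigma^2v_n/200$. For histories with common seeds, its algorithm obeys*

$$
\|\mathcal A_j(D)-\mathcal A_j(D')\|\le\frac3j\sum_{i\le j}\|z_i-z_i'\|. \tag{4}
$$

By (i), the threshold in Corollary 2(ii) is exact, and (3) is asymptotically attained, including its leading constant. By (ii), the square root in Corollary 2(i) cannot be improved. By (iii), a term of order $\kappa v_n$ is necessary.

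Part (iii) also bears on the question, raised in [1], of using classical notions of stability. Inequality (4) is a Lipschitz form of argument stability [10, 11]. With $\sigma=1$, the example shows that (4) does not ensure recovery, even for an exact martingale with arbitrarily small relative excess risk.

### 3.3 Examples

Proofs for this subsection are in App. B.4.

#### 3.3.1 Exponential Families

Consider the first example of [1]: an exponential family with mean parameter $\theta=\mathbb E_{p_\theta}T(z)$, and the maximum likelihood estimator (MLE) $\theta_j=j^{-1}\sum_{i\le j}T(z_i)$. Take a conjugate prior with $m_j=(j\theta_j+\theta_\pi)/(j+\alpha)$. Suppose that the laws of $T(z)$ satisfy the Wasserstein condition in (W2), as they do in the Gaussian location and exponential models. Then, for every $n$ and every dimension,

$$
\frac{\alpha}{n}\,v_n\le\mathcal W_{n,\infty}^2\le C\,\frac{1+\alpha}{n}\,v_n, \tag{5}
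$$

where $C$ depends only on $C_\Theta$. The exact relative order is thus $1/n$. The bound obtained in [1] is $n^{-1/2}$.

#### 3.3.2 Batch Empirical Risk Minimisation

Let $\Theta=\mathcal H$, let $\mathsf d$ be the metric on $\mathcal Z$, and let $\mathcal A_j$ minimise

$$
F_j(\theta)=\tfrac12\langle\theta,P\theta\rangle+\sum_{i\le j}\ell(\theta,z_i)
$$

for a bounded operator $P\succeq0$. This algorithm refits on all real and synthetic data at each step. Derivatives of $\ell$ are taken in $\theta$, and Hessians are measured in operator norm.

**Proposition 5.** *Suppose that $\nabla^2\ell\succeq\mu I$ with $\mu>0$, that $\nabla\ell$ and $\nabla^2\ell$ are $L$-Lipschitz in each argument, and that $W_2(p_\theta,p_{\theta'})\le L\|\theta-\theta'\|$. Suppose also that $\mathbb E_{p_\theta}\nabla\ell(\theta,z)=0$ and $\mathbb E_{p_\theta}\|\nabla\ell(\theta,z)\|^2\le G$ for all $\theta$, where $G\ge1$. Then Assumptions 1 and 2 hold with $\eta_j=C/j$ and $B,\chi\le CG/n$, where $C=C(\mu,L)$.*

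In the following case, efficiency can be verified as well.

**Corollary 6.** *Let $p_\theta(z)=e^{-U(z-\theta)}$ on $\mathbb R^d$, where $\mu I\preceq\nabla^2U\preceq LI$, $\nabla^2U$ is $L$-Lipschitz and $L\ge1$. Let $\pi=\mathcal N(0,I)$ and let $\mathcal A_j$ be the MLE. For all $n\ge d$,*

$$
\mathcal W_{n,\infty}^2\le C(\mu,L)\,\frac dn\,v_n .
$$

## 4 Conclusion

For stable approximate martingales with the usual step size, asymptotic Bayes optimality is equivalent to recovery of the posterior. The algorithm may be randomised, have memory and have a non-smooth mean update. Our lower bounds show that the dependence on efficiency and stability is optimal. An extension to non-convex training remains open.

# Appendix

## A Additional Discussions

### A.1 Limitations

As in [1], the bounds average over tasks, and the assumptions are global in $\theta$. An error that is small relative to $v_n$ need not be small in every coordinate. The problems in Theorem 4(ii) and (iii) depend on $n$ and $r$. In (ii), the update has a Lipschitz constant of order $r^{-1/2}/j$ in the current estimate. We do not know whether the order $\sqrt r$ is optimal when this constant is restricted to $C/j$ with $C$ fixed.

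### A.2 Related Work

The closest work is [1]. We take from it the formulation of the problem, the comparison of real and synthetic runs by a transport coupling, and the use of a Grönwall recursion. Its proof bounds the drift one step at a time, which leads to (W3) and (W4). We use identity (8) instead, a discrete vector-valued form of the classical energy formula for potentials [12]. The estimate (11) for strongly convex ERM is standard [10, 11].

MPs were introduced in [2], and parametric versions were studied in [3]. Fong and Yiu [4] prove a Bernstein–von Mises theorem for natural gradient updates in fixed dimension. Battiston and Cappello [5] establish asymptotic exchangeability beyond the martingale case, while [6, 7] study concentration and frequentist calibration. Our concern is the finite-sample distance to the posterior of a given task distribution.

Two other lines of work connect prediction error to sampling error. For sequence models, the excess log loss equals a Kullback–Leibler divergence between laws of the data; see, e.g., [8]. That route needs an excess loss that is small in absolute terms. Montanari and Wu [9] obtain Wasserstein guarantees for diffusion samplers from an approximate posterior mean, using auxiliary Gaussian observations.

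## B Deferred Proofs

### B.1 Proof for Theorem 1

First let $N<\infty$.

**The coupling.** Generate $\theta_*$, the real data and the seeds, and set $\hat D_n=D_n$. Given $D_j$ and $\hat D_j$, the measure

$$
\bar\Gamma_j=\int\Gamma_{\theta,\hat\theta_j}\,\pi_j(d\theta)
$$

couples the posterior predictive distribution with $p_{\hat\theta_j}$. Using fresh randomness, draw $\hat z_{j+1}$ from the conditional law of its second coordinate given that the first equals $z_{j+1}$. Both runs receive the seed $u_{j+1}$.

Let $\mathcal F_j=\sigma(D_j,\hat D_j)$. Both histories are functions of $z_{1:j}$ and of randomness independent of $(\theta_*,z_{1:\infty})$. Given $\mathcal F_j$, therefore, $\theta_*$ has law $\pi_j$ and $(z_{j+1},\hat z_{j+1})$ has law $\bar\Gamma_j$. The synthetic run thus has the required law, and

$$
\|\hat\theta_j-\theta_*\|_2^2=v_j+\|\hat\theta_j-m_j\|_2^2,\qquad \mathcal W_{n,N}\le\|\hat\theta_N-\theta_*\|_2. \tag{6}
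$$

Each $\hat\theta_j$ is square integrable, by Assumption 2 and induction.

Put $e_j=\theta_j-m_j$. The conditional mean increments of the two runs are

$$
a_j=\int h_j(D_j,\theta)\,\pi_j(d\theta),\qquad \hat a_j=h_j(\hat D_j,\hat\theta_j).
$$

Let $A_k$ and $\hat A_k$ be their sums over $n\le j<k$. Assumption 1 gives $\|\hat A_k\|\le B$. The process $Q_k=(\hat\theta_k-\hat A_k)-(\theta_k-A_k)$ is a martingale with $Q_n=0$, and

$$
\hat\theta_k-m_k=(e_k-A_k)+\hat A_k+Q_k. \tag{7}
$$

**The drift.** For $n\le k\le N$ define

$$
Y_k=e_N-\sum_{j=k}^{N-1}a_j,\qquad R_k=\|Y_k\|_2,\qquad R=\max_kR_k .
$$

Since $\theta_k-A_k$ and $m_k$ are martingales, so is $e_k-A_k$. Hence $\mathbb E[Y_k\mid\mathcal F_k]=e_k$ and $\mathbb E[Y_n\mid\mathcal F_k]=e_k-A_k$. In particular, $x_k\le R_k$ and $\|e_k-A_k\|_2\le R$.

We have $Y_{j+1}=Y_j+a_j$, where $a_j$ is $\mathcal F_j$-measurable. Thus $R_{j+1}^2=R_j^2+2\mathbb E\langle e_j,a_j\rangle+\|a_j\|_2^2$. Summing gives the energy identity

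$$
R_k^2=x_N^2-\sum_{j=k}^{N-1}\Big(2\mathbb E\langle e_j,a_j\rangle+\|a_j\|_2^2\Big), \tag{8}
$$

and so $R^2\le x_N^2+2\sum_jx_j\|a_j\|_2$. By Assumption 1,

$$
\|a_j\|_2\le\beta_j+\eta_j(v_j+x_j^2)^{1/2}.
$$

Now suppose that Condition S also holds, and put $t=\|\theta-\theta_j\|$. Together with Assumption 1, it gives

$$
\|h_j(D_j,\theta)-H_j(\theta-\theta_j)\|\le\beta_j+\eta_j\min(\rho t^2,2t)\le\beta_j+4\eta_j\big(\rho\|\theta-m_j\|^2+\|e_j\|\big),
$$

because $t\le2\max(\|\theta-m_j\|,\|e_j\|)$. The linear term integrates under $\pi_j$ to $-H_je_j$. Therefore

$$
\|a_j\|_2\le\beta_j+\eta_j(5x_j+4\rho w_j). \tag{9}
$$

If $\rho=0$, the minimum vanishes and $\|a_j\|_2\le\beta_j+\eta_jx_j$.

In cases (a) and (b), these bounds and $x_j\le R$ yield $R^2\le\mathcal E^2+2BR$, and hence $R\le\mathcal E+2B$. In case (c), combine $R_j\le R_{j+1}+\|a_j\|_2$ with (9) and $x_j\le R_j$ to obtain

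$$
(1-5\eta_j)R_j\le R_{j+1}+\beta_j+4\rho\eta_jw_j .
$$

Since $(1-5\eta_j)^{-1}\le e^{10\eta_j}$, backward induction from $R_N=x_N$ gives $R\le\mathcal E$. In all cases,

$$
M:=R+B\le\mathcal E+3B. \tag{10}
$$

**The fluctuation.** Let $q_j=\|Q_j\|_2$ and $y_j=2M+q_j$, both non-decreasing in $j$. By (7),

$$
\|\hat\theta_j-m_j\|_2\le M+q_j,\qquad \|\hat\theta_j-\theta_j\|_2\le y_j .
$$

For $n\le i\le j$, Jensen's inequality and (6) give

$$
\mathbb E\,c(z_{i+1},\hat z_{i+1})\le\omega\big(\|\hat\theta_i-\theta_*\|_2^2\big)\le\omega(v_n+y_j^2)\le\frac{\omega(v_n)}{v_n}(v_n+y_j^2).
$$

The last step holds because $\omega(t)/t$ is non-increasing.

The increment $Q_{j+1}-Q_j$ is the difference of the two updates minus its conditional mean, and centring does not increase the second moment. Integrate Assumption 2 over $\theta\sim\pi_j$ and take expectations. With $\kappa_j=\gamma_j\omega(v_n)/v_n$ and $\chi_j=\lambda_j+\kappa_j$, we find

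$$
q_{j+1}^2\le q_j^2+\chi_jy_j^2+\kappa_jv_n\le(1+2\chi_j)q_j^2+8\chi_jM^2+\kappa_jv_n .
$$

Thus $q_N^2\le e^{2\chi}(8\chi M^2+\kappa v_n)$. By (6), $\mathcal W_{n,N}^2\le v_N+(M+q_N)^2$, and (10) now proves (3).

**The remaining claims.** The mean of $\hat p_{n,N}$ is $\theta_n+\mathbb E[\hat A_N\mid\mathcal F_n]$. The distance $W_2$ is at least the distance between means, so $\mathcal W_{n,N}\ge x_n-B$.

Under the conditions given for $N=\infty$, the estimates above are uniform in the horizon. The martingales $m_k$, $e_k-A_k$ and $Q_k$ are then bounded in $L^2$, and $\hat A_k$ converges uniformly. By (7), $\hat\theta_k$ converges in $L^2$, and both bounds pass to the limit. ∎

### B.2 Proofs for Corollaries 2 and 3

**Corollary 2.** The sequence $v_j$ is monotone and $\sum v_j/j<\infty$, so $v_j\to0$.

For (i), when $r_n\le1$ each summand in Theorem 1(a) is $O(\sqrt{r_n}\,v_j/j)$. This proves the bound. Sufficiency follows, since $x_n^2=o(v_n)$ implies $r_n\to0$. Necessity follows from $x_n\le\mathcal W_{n,N}+B$ on letting $N\to\infty$.

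For (ii), we have $x_j(5x_j+4\rho w_j)\le7(x_j^2+\rho^2w_j^2)$. Each summand in Theorem 1(b) is therefore $O(\epsilon v_j/j)$. ∎

**Corollary 3.** Let $c$ be the squared distance and $\omega(t)=C_\Theta t$. Use optimal couplings, which can be chosen measurably in the marginals [13, Cor. 5.22]. By (W2), Assumption 2 holds with $\lambda_j,\gamma_j\lesssim j^{-1-\iota}$. By (W1) and (W2), Assumption 1 holds with $\beta_j=j^{-1-\delta}\sqrt{v_j}$ and $\eta_j\lesssim j^{-(1+\iota)/2}$. Hence $\chi\lesssim n^{-\iota}$ and $B^2\lesssim n^{-2\delta}v_n$. Finally, (W3) gives

$$
\eta_jx_j(v_j+x_j^2)^{1/2}\lesssim\sqrt{\nu_n}\,j^{-1-s/2}v_n .
$$

Sum over $j$ and apply Theorem 1(a). ∎

**The Hölder variant.** The theorem in [1] also allows $W_2^2(p_\theta,p_{\theta'})\le C_\Theta\|\theta-\theta'\|$, with Lipschitz constants $O(j^{-(3+\iota)/4})$. Its proof in this case uses $v_j\ge1/j$. Under that condition, $\omega(t)=C_\Theta\sqrt t$ gives $\chi\lesssim n^{-\iota/2}$. Assumption 1 follows from (W4) at distances below one, and from the transport bound at larger distances. The bound of Corollary 3 then holds with $n^{-\iota/2}$ in place of $n^{-\iota}$.

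The same halving is needed in the proof in [1], although it is not recorded there. That proof multiplies the step size by $j^{1/4}$, and $j^{1/4}j^{-(3+\iota)/4}=j^{-(1+\iota/2)/2}$.

### B.3 Proof for Theorem 4

**Part (i).** Let $\Theta=\ell^2$, with coordinates $i\ge0$ and independent priors $\mathcal N(0,\tau_i)$. Take $\tau_0=0$, and $\tau_i=i^{-1/(1-\iota)}$ for $i\ge1$. An observation is $\theta$ plus independent standard Gaussian noise in each coordinate. It lies in $\mathcal Z=\{z:\sum_i\tau_iz_i^2<\infty\}$. Use the cost $c=\|z-z'\|^2$ and couple by sharing the noise, so that $\omega(t)=t$. Then

$$
v_j=\sum_i\frac{\tau_i}{1+j\tau_i}\asymp j^{-\iota}.
$$

Start from $\theta_1=m_1$ and set $\Delta_j=H_j(z-\theta_j)$, with $H_j$ diagonal. For $i\ge1$ its entry is $\tau_i/(1+(j+1)\tau_i)$, which reproduces the posterior mean. For $i=0$ its entry is $\eta_j=j^{-(1+\iota)/2}$. As $\|H_j\|=\eta_j$, the stated assumptions hold, with $B=\rho=0$ and $\chi\lesssim n^{-\iota}$.

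Only coordinate $0$ contributes to the excess risk, so

$$
x_{j+1}^2=(1-\eta_j)^2x_j^2+\eta_j^2,\qquad x_2^2=1 .
$$

If $x_j^2\ge\eta_j/2$, then $x_{j+1}^2\ge\eta_j/2\ge\eta_{j+1}/2$. If $x_j^2\le C\eta_j$ with $C\ge2$, and $j$ is so large that $\eta_j\ge2/j$, then $x_{j+1}^2\le C\eta_j(1-\eta_j/2)\le C\eta_{j+1}$. Hence $x_j^2\asymp\eta_j\asymp j^{-(1-\iota)/2}v_j$.

Under the posterior, coordinate $0$ is zero. In the synthetic run it has independent increments $\mathcal N(0,\eta_j^2)$. Using the recursion for $x_j^2$, we obtain

$$
\mathcal W_{n,\infty}^2\ge x_n^2+\sum_{j\ge n}\eta_j^2=\sum_{j\ge n}(2-\eta_j)\eta_jx_j^2\asymp n^{-\iota}.
$$

Theorem 1(b) gives the matching upper bound, since $\chi\to0$ and $\kappa v_n\lesssim n^{-2\iota}$.

**A common model for (ii) and (iii).** Fix $n$. Below, $o(1)$ refers to the limit $d\to\infty$, and we finally take $d$ large. Let $\theta=(\phi,\psi)\in\mathbb R^d\times\mathbb R^n$, with $\phi_*\sim\mathcal N(0,I/d)$ and $\psi_*=0$. An observation is $z=(y,t,\zeta)$, where

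$$
y\sim\mathcal N(\phi,16nI/d),\qquad t=f(\phi):=\min(\|\phi\|,3/4),\qquad \zeta=\psi .
$$

Sharing the Gaussian noise gives $\omega(a)=2a$ for the squared Euclidean cost.

Both algorithms estimate $\phi$ by $\phi_j=\sum_{i\le j}y_i/(16n+j)$, whose update is $(y_{j+1}-\phi_j)/(16n+j+1)$. Both set $\psi_j=0$ for $j\le n$, and

$$
\psi_{j+1}=\psi_j+\frac{\zeta_{j+1}-\psi_j}{j+1}\qquad(j\ge2n).
$$

For $j\ge2n$ we thus have $\psi_j=(2n/j)\psi_{2n}$ and $\hat\psi_j=\hat\psi_{2n}$. In particular, $\mathcal W_{n,\infty}^2\ge\|\hat\psi_{2n}\|_2^2$, while $v_n\le1$.

We first show that observing $t$ barely changes the posterior mean. The residual $\xi=\phi_*-\phi_j$ is a centred Gaussian independent of $y=y_{1:j}$, and

$$
\|\xi\|_2^2=v_j^0:=\frac{16n}{16n+j}.
$$

Let $g=\mathbb E[\xi\mid y,t]$ and $\Omega_0=\{t=3/4\}$, so that $\mathbb P(\Omega_0^c)=o(1)$. On $\Omega_0$, we have $g=\operatorname{Cov}(\xi,1_{\Omega_0}\mid y)/\mathbb P(\Omega_0\mid y)$. The Cauchy–Schwarz inequality gives

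$$
\mathbb E\|g\|^21_{\Omega_0}\le v_j^0\,\mathbb P(\Omega_0^c),\qquad \mathbb E\|g\|^21_{\Omega_0^c}\le\mathbb E\|\xi\|^21_{\Omega_0^c}\le v_j^0\sqrt{3\,\mathbb P(\Omega_0^c)} .
$$

Hence, uniformly in $j$, $v_j=(1-o(1))v_j^0$ and $x_j^2=\|\psi_j\|_2^2+o(1)v_j^0$. This gives $\sum_{j\ge n}v_j/j\lesssim v_n$. Since $v_j^0\ge\frac89\min(1,2n/j)$, it also gives

$$
r_n\le\big(\tfrac98+o(1)\big)\max_{j\le2n}\|\psi_j\|_2^2+o(1).
$$

It remains to define the updates of $\psi$ for $n\le j<2n$. Let $b_n,\dots,b_{2n-1}$ be an orthonormal basis of $\mathbb R^n$, and let the seeds be uniform signs.

**Part (ii).** Put $\sigma^2=\sqrt r/5$ and $K=1/(16\sigma^2)$, so that $K\le n$. Let $\Pi_a$ be the projection onto the centred ball of radius $a$, and set

$$
\psi_{j+1}=\psi_j-\frac1n\Pi_{|t_{j+1}-f(\phi_j)|}(K\psi_j)+\frac{\sigma}{\sqrt n}u_{j+1}b_j .
$$

Since $f$ is 1-Lipschitz, Assumption 1 holds with $\beta_j=0$ and $\eta_j=3/j$. The projection is 1-Lipschitz in its argument and in its radius. So Assumption 2 holds with $\lambda_j\lesssim(1+K^2)/j^2$ and $\gamma_j\lesssim j^{-2}$. Hence $\kappa\lesssim1/n$ and $\chi\lesssim1/(rn)\le1$.

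On synthetic data the radius is zero. Thus $\|\hat\psi_{2n}\|^2=\sigma^2$, which proves the lower bound.

On real data, $\psi_j$ is orthogonal to $b_j$ and the projection term only shrinks $\psi_j$. Thus $\|\psi_j\|^2\le\sigma^2$ for $j\le2n$. For such $j$, the vector $\phi_j$ is a centred isotropic Gaussian with $\mathbb E\|\phi_j\|^2\le1/9$. With probability $1-o(1)$, all these vectors have norm at most $1/2$ and $\Omega_0$ occurs, so every radius is at least $1/4$.

On this event, $\|\psi_j\|^2\le\sigma^2/K$ by induction. Indeed, this bound implies $\|K\psi_j\|\le1/4$, so the projection acts as the identity and

$$
\|\psi_{j+1}\|^2=(1-K/n)^2\|\psi_j\|^2+\sigma^2/n\le\sigma^2/K=16\sigma^4 .
$$

Therefore $r_n\le18\sigma^4+o(1)=18r/25+o(1)$, which is at most $r$ for large $d$.

**Part (iii).** Set instead

$$
\psi_{j+1}=\psi_j+\frac{\sigma}{\sqrt n}\,S_j\,u_{j+1}b_j,\qquad S_j=\frac1n\sum_{i=n+1}^j\Big(\frac34-t_i\Big).
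$$

This update has mean zero under every $\theta$. So Assumption 1 and Condition S hold with $\beta_j=\rho=0$ and $\eta_j=1/j$. We have $|S_j-S_j'|^2\le n^{-1}\sum_i|t_i-t_i'|^2$, so the update adds at most $\sigma^2/n$ to $\gamma_j$ for each of $n$ values of $j$. Hence $\chi\lesssim\sigma^2+1/n\lesssim\sigma^2$.

For $j\le2n$, orthogonality gives $\|\psi_j-\psi_j'\|\le\max_{k<j}|S_k-S_k'|\le n^{-1}\sum_{i\le j}|t_i-t_i'|$. For larger $j$, we have $j\psi_j=2n\psi_{2n}+\sum_{2n<i\le j}\zeta_i$. Together with the formula for $\phi_j$, this proves (4).

On real data, $\|\psi_j\|\le1$ always, and $\psi_j=0$ on $\Omega_0$. Thus $r_n=o(1)$.

On synthetic data, $\hat\phi_j$ is a centred isotropic Gaussian with $\mathbb E\|\hat\phi_j\|^2\le\frac1{17}+\frac{16}{289}<\frac14$ for $n\le j\le2n$. With probability $1-o(1)$, therefore, $\hat t_i\le1/2$ for all $n<i\le2n$. On this event,

$$
\|\hat\psi_{2n}\|^2\ge\frac{\sigma^2}{n}\sum_{k=0}^{n-1}\Big(\frac{k}{4n}\Big)^2\ge\frac{\sigma^2}{128},
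$$

as $n\ge2$. Taking $d$ large completes the proof. ∎

### B.4 Deferred Proofs in Section 3.3

**Proof of (5).** Regard $T(z)$ as the observation. The update is $(T(z)-\theta_j)/(j+1)$. So $B=\rho=0$, $\eta_j=1/(j+1)$ and $\chi\le2(1+C_\Theta)/n$.

Let $V=\mathbb E\|T(z_1)-\theta_*\|^2$, so that $\|\theta_j-\theta_*\|_2^2=V/j$. The error $m_j-\theta_*$ is orthogonal to functions of the data, and $\theta_j-\theta_*$ is orthogonal to functions of $\theta_*$. Hence

$$
v_j=\mathbb E\langle m_j-\theta_*,\theta_j-\theta_*\rangle=\frac{j}{j+\alpha}\cdot\frac Vj,\qquad x_j^2=\frac Vj-v_j=\frac{\alpha v_j}{j}.
$$

Theorem 1(b) applies with $\mathcal E^2\le2\alpha v_n/n$. The lower bound in (5) is $x_n^2$. ∎

**Proof for Proposition 5.** Constants $C$ depend only on $\mu$ and $L$. Take $c=\mathsf d^2$, optimal couplings and $\omega(t)=L^2t$. Since $F_j$ is $\mu j$-strongly convex,

$$
\|\mathcal A_j(D)-\mathcal A_j(D')\|\le\frac{L}{\mu j}\sum_{i\le j}\mathsf d(z_i,z_i'). \tag{11}
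$$

In particular, the update $\Delta$ is $C/j$-Lipschitz in the new observation $z$.

For a given history, write $\theta_j=\mathcal A_j(D)$ and

$$
g=\nabla\ell(\theta_j,z),\qquad H=\nabla^2F_j(\theta_j),\qquad \bar H=\int_0^1\nabla^2F_{j+1}(\theta_j+t\Delta)\,dt .
$$

The optimality conditions give $\bar H\Delta=-g$, so $\|\Delta\|\le\|g\|/(\mu j)$. Moreover, $\|\bar H-H\|\le L+Lj\|\Delta\|$. Therefore

$$
\|\Delta+H^{-1}g\|=\|H^{-1}(H-\bar H)\Delta\|\le C(1+\|g\|^2)/j^2. \tag{12}
$$

Averaging over $z\sim p_{\theta_j}$ gives $\|h_j(D,\theta_j)\|\le CG/j^2$. Lipschitz continuity in $z$ then gives Assumption 1, with $\beta_j=CG/j^2$ and $\eta_j=C/j$.

Next, feed the same point $z'\sim p_{\mathcal A_j(D')}$ to two histories $D$ and $D'$. Put $\bar{\mathsf d}=j^{-1}\sum_{i\le j}\mathsf d(z_i,z_i')$. By (11), the two estimates differ by at most $C\bar{\mathsf d}$, both before and after the update. Hence $\|g-g'\|\le C\bar{\mathsf d}$ and $\|\bar H-\bar H'\|\le Cj\bar{\mathsf d}$. The identity

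$$
\bar H(\Delta-\Delta')=g'-g+(\bar H'-\bar H)\Delta'
$$

yields $\|\Delta-\Delta'\|\le C(1+\|g'\|)\bar{\mathsf d}/j$. Replacing $z'$ by $z$ in the first run adds at most $C\,\mathsf d(z,z')/j$.

Now square, and use $\mathbb E\|g'\|^2\le G$ and $\bar{\mathsf d}^2\le j^{-1}\sum_i\mathsf d(z_i,z_i')^2$. This proves Assumption 2 with $\lambda_j=0$ and $\gamma_j\le CG/j^2$. ∎

**Proof for Corollary 6.** Take $\ell(\theta,z)=U(z-\theta)$ and $P=0$. Let $\xi$ have density $e^{-U}$, and put $J=\mathbb E\nabla^2U(\xi)$. Integration by parts gives

$$
\mathbb E\nabla U(\xi)=0,\qquad \mathbb E\|\nabla U(\xi)\|^2\le Ld,\qquad \mathbb E\|\nabla U(\xi)\|^4\le L^2d(d+2).
$$

So Proposition 5 applies with $G=Ld$.

For $z\sim p_\theta$ we have $g=-\nabla U(\xi+\theta-\theta_j)$. Hence

$$
\|\mathbb Eg+J(\theta-\theta_j)\|\le L\|\theta-\theta_j\|^2,\qquad \mathbb E\|g\|^2\le2Ld+2L^2\|\theta-\theta_j\|^2 .
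$$

By (12), Condition S holds with $H_j=H^{-1}J$ and $\rho\le C$, after enlarging the constants in $\beta_j$ and $\eta_j$.

If a negative log density has Hessian between $aI$ and $bI$, the Cramér–Rao and Brascamp–Lieb inequalities place its covariance between $b^{-1}I$ and $a^{-1}I$. For the posterior, this gives $d/(Lj+1)\le V_j\le d/(\mu j+1)$. Thus $v_j\asymp w_j\asymp d/j$.

To bound $x_j$, let $\bar g$ and $\bar J$ be the averages of $\nabla U(z_i-\theta_*)$ and $\nabla^2U(z_i-\theta_*)$ over $i\le j$. Put $\varepsilon=\theta_j-\theta_*$. Strong convexity and a Taylor expansion of the likelihood equation give

$$
\|\varepsilon\|\le\|\bar g\|/\mu,\qquad \|J\varepsilon-\bar g\|\le\|\bar J-J\|_F\|\varepsilon\|+L\|\varepsilon\|^2 .
$$

For i.i.d. centred vectors $Y_i$ in a Hilbert space, $\mathbb E\|j^{-1}\sum_{i\le j}Y_i\|^4\le3j^{-2}\mathbb E\|Y_1\|^4$. As $\|\nabla^2U-J\|_F\le L\sqrt d$, the fourth moments of $\|\bar g\|$ and $\|\bar J-J\|_F$ are at most $C(d/j)^2$. Hence $\|J\varepsilon-\bar g\|_2\le Cd/j$.

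Finally, $j\bar g-\theta_*$ is the gradient of the log posterior density at $\theta_*$, so it has mean zero given the data. Therefore

$$
\theta_j-m_j=\mathbb E\big[\varepsilon-J^{-1}(\bar g-\theta_*/j)\,\big|\,z_{1:j}\big],
$$

and $x_j\le Cd/j$. In Theorem 1(b), each of $\mathcal E^2$, $B^2$ and $\kappa v_n$ is now at most $C(d/n)^2$, and $\chi\le C$ for $n\ge d$. Since $v_n\asymp d/n$, the claim follows. ∎
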